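# LOCAL LATTICE DECOMPOSITIONS OF DENSITIES IN NONLINEAR COORDINATES: AN OPTIMAL SOURCE–INTERACTION DESCRIPTION UP TO CONDITIONAL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a fixed coordinate frame, two factorizations of a positive density combine into a finer one. We prove a local version of this fact for arbitrary smooth, nonlinear and overlapping blocks of variables. Near every point of a dense open set, two additive decompositions of a log-density combine into a weighted decomposition over the common factors of their blocks. The weights depend only on the blocks, and their number has a non-explicit bound in terms of the dimension and the number of blocks. It follows that every family of positive densities with locally integrable logarithms has, locally on a dense open set, a unique optimal weighted description over all nonlinear coordinates. This description is trivial for finitely many densities as regular as the coordinates. We also derive global rigidity and identifiability theorems, under a bracket condition and an irreducibility condition respectively.

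## 1. INTRODUCTION

Components extracted by ICA are often dependent, which has led to models with vector sources [2] and with interactions between sources. Such a model writes a log-density as a sum of potentials, each depending on one block of variables. Lin [1] showed that in a fixed frame a function which decomposes according to two antichains of blocks also decomposes according to their meet. Every density therefore has one optimal interaction structure in that frame. He asked whether the sources themselves are fundamental, that is, whether an optimal description survives when the frame may vary, and he left this open for affine frames.

We take up the question for nonlinear frames. Can two factorizations be combined when their variables are related by an arbitrary diffeomorphism? Which features of the data must appear in every factorization?

One smooth positive density has many nonlinear representations by independent sources [3]. We therefore consider a family of densities $p_\theta$, indexed for example by time segment or environment. Our main theorem says that if

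$$f_\theta=\sum_{a\in A}\alpha_{a,\theta}(a(x))=\sum_{b\in B}\beta_{b,\theta}(b(x))$$

for finite sets $A,B$ of smooth submersions, then near every point of a dense open set

$$f_\theta=\sum_{a\in A,\ b\in B}\ \sum_r T_{abr}(x)\,\gamma_{abr,\theta}\big((a\wedge b)(x)\big). \tag{1}$$

Here $a\wedge b$ is the greatest common factor of $a$ and $b$. The weights $T_{abr}$ depend only on $A$ and $B$, so the statement has content even for one function. Each inner sum has the form of a conditional exponential family. These sums play the part that the Gaussian plays in the Darmois–Skitovich theorem [4], and they cannot be omitted. For analytic blocks, (1) holds near almost every point.

From (1) we deduce that every family has a unique optimal weighted description, locally on a dense open set. If the family has any nontrivial unweighted factorization, this description lists exactly the features common to all such factorizations. These results need no general position of the blocks and no variability condition on the family.

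Minimal decompositions in a fixed frame also appear in [5]. Ba et al. [6] search for sparse decompositions over orthogonal frames. In nonlinear ICA, sources are identified from several distributions under rank conditions on derivatives of the log-densities [7]. Zhang et al. [8] extend this to latent Markov networks. Their argument starts from conditional independence, so it does not constrain the sources in Lin's example $p_1(y,z)p_2(x,z)p_3(x,y)$. Theorem 6.4 covers that example under a different hypothesis, and does not contain their theorem.

Sums like (1) are the linear superpositions of Vitushkin and Henkin [9]. Identities between unweighted sums are abelian relations of webs. Hénaut [10] bounded the dimension of the space of such relations for webs in general position whose codimension divides the dimension. Here the blocks may overlap in any way, and that space can be infinite-dimensional. The closest structural results we know concern commuting translations. Austin [11] split real-valued zero-sum tuples on compact abelian groups into pairwise terms, using a cohomological method that suggested ours. Tao and Ziegler [12] proved concatenation theorems for polynomial and low-rank functions. Motions along the fibres of nonlinear blocks do not commute, and we handle this with Gabber's involutivity theorem [13].

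The paper is organized as follows. Section two defines weighted decompositions, and section three the lattice of blocks. Section four proves an exactness theorem on which the rest depends. Section five contains the meet theorem and the optimal description. Section six draws the consequences for sources, with examples.

## 2. DECOMPOSITIONS WITH WEIGHTS

Let $\Omega\subseteq\mathbb R^n$ be open, with $n\ge 2$. We make two choices once and for all, and constants may depend on them.

First, we fix a class $\mathcal E$ of smooth real functions on open subsets of Euclidean spaces, from which coordinates and weights are drawn. Membership in $\mathcal E$ must be a local property. The class must contain the polynomials and be closed under composition, differentiation, local inversion of maps, and taking local flows of vector fields. It is then closed under reciprocals, primitives and solving linear ordinary differential equations with parameters, and the usual proof of the Frobenius theorem stays inside it. The main examples are the smooth functions and the real-analytic functions.

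Second, potentials are either all smooth or all distributions. Every statement holds under either reading. The second covers all positive densities with locally integrable logarithm.

A *family* is a list $f=(f_\theta)_{\theta\in\Theta}$ of potentials on a common open set. The index set $\Theta$ is arbitrary and may be a single point.

**Definition 2.1** *A block on an open set $V$ is a submersion $a:V\to\mathbb R^d$ of class $\mathcal E$. Its rank is $|a|=d$, where $0\le d\le n$. A family $u$ is a function of $a$ if $Xu_\theta=0$ for all $\theta$ and all vector fields $X$ tangent to the fibres of $a$.*

Locally this says that $u_\theta=\gamma_\theta\circ a$. Functions of a block of rank zero are locally constant.

**Definition 2.2** *Let $A$ be a finite nonempty set of blocks. Let $\mathcal F_A$ consist of the families $\sum_{a\in A}u_a$, where $u_a$ is a function of $a$. Let $\mathcal G_A$ consist of the families*

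$$f_\theta=\sum_{r=1}^{m}T_r\,u_{r,\theta},$$

*where each weight $T_r\in\mathcal E$ is independent of $\theta$ and each $u_r$ is a function of some block of $A$. We call $m$ the length of the representation, and write $\mathcal G_a$ for $\mathcal G_{\{a\}}$.*

A change of coordinates adds a log-Jacobian to every $\log p_\theta$. This is one more weighted term, so membership in $\mathcal G_A$ is unaffected.

**Definition 2.3** *A statement that is inherited by open subsets holds generically on $\Omega$ if every nonempty open subset of $\Omega$ contains a nonempty open set on which it holds.*

Equivalently, it holds near every point of a dense open set. Finitely many generic statements can be imposed in succession. We call this *shrinking*.

**Example 2.4** On the positive quadrant, the gamma family

$$f_\theta=\theta_1\log x+\theta_2\log y-\theta_3(x+y)$$

lies in both $\mathcal F_{\{x,\,y\}}$ and $\mathcal F_{\{x+y,\ x/y\}}$, as in Lukacs' theorem [14]. No block of the first set shares a nonconstant function with a block of the second. So a meet theorem needs weights. If a third variable $z$ is added to all four blocks, the $\theta_r$ may be replaced by arbitrary functions of $z$. This gives a conditional exponential family.

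## 3. LATTICE OF BLOCKS

Let $L_a(x)$ be the span of the differentials at $x$ of the components of $a$.

**Definition 3.1** *Write $a\le b$ if $L_a(x)\subseteq L_b(x)$ for all $x$. For sets of blocks, write $A\le B$ if at every $x$ each $L_a(x)$, $a\in A$, lies in some $L_b(x)$, $b\in B$. Call $A$ an antichain if $L_a(x)\not\subseteq L_{a'}(x)$ for all $x$ and all distinct $a,a'\in A$.*

Blocks with the same spaces $L_a(x)$ are identified. The set where $L_a(x)\subseteq L_b(x)$ is closed. After shrinking, each such inclusion among finitely many blocks therefore holds everywhere or nowhere. In particular, if $f\in\mathcal G_A$ and $A\le B$, then generically $f\in\mathcal G_B$.

**Definition 3.2** *The Lie hull at $x$ of a list of blocks is the span at $x$ of the vector fields tangent to the fibres of any one of them, together with all iterated brackets of these fields. A meet $a\wedge b$ is a block whose fibres have the Lie hull of $a,b$ as their tangent spaces. Put*

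$$A\wedge B=\{a\wedge b: a\in A,\ b\in B\}.$$

*A point is regular for a finite list of blocks if the Lie hull of every sublist has constant dimension near it.*

The dimension of a Lie hull is lower semicontinuous, so regular points form a dense open set. For analytic blocks on a connected set, the other points lie in the zero set of a nonzero analytic function, namely a product of minors. Near a regular point, meets exist by the Frobenius theorem.

A function of both $a$ and $b$ is killed by all the brackets. Hence $a\wedge b$ is the greatest lower bound of $a$ and $b$. If $a\not\le b$, then $|a\wedge b|<|a|$.

We shall compute with germs of two kinds.

**(G) Generic germs.** Fix a maximal filter $\mathfrak p$ of nonempty open subsets of $\Omega$. Consider objects defined on members of $\mathfrak p$, and identify two of them if they agree on a member.

**(A) Analytic germs.** Take $\mathcal E$ to be the analytic class, and use ordinary germs at a point $x_0$.

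In both cases $k$ denotes the ring of germs of $\mathcal E$-functions, and $\mathcal U$ the $k$-module of germs of families. A germ of a family has one domain for all $\theta$.

**Lemma 3.3** *In case (G), $k$ is a field. If each point of $V\in\mathfrak p$ has arbitrarily small open neighbourhoods of a given kind, then some member of $\mathfrak p$ is a disjoint union of open sets of that kind.*

*Proof.* By maximality, an open set that meets every member of $\mathfrak p$ is a member. Suppose $V_1,V_2$ are open subsets of $V\in\mathfrak p$ with dense union. Then one of them is a member. Otherwise there would be members $U_i$ disjoint from $V_i$, and the nonempty open set $V\cap U_1\cap U_2$ would miss $V_1\cup V_2$.

Apply this to $\{T\ne0\}$ and the interior of $\{T=0\}$. It shows that each $T\in k$ is invertible or zero. For the second claim, take a maximal disjoint collection of subsets of $V$ of the given kind. Its union is dense in $V$. ∎

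Thus, in case (G), a problem that can be solved near every point of a member can be solved on a member. We call this *patching*.

A *coordinate system* is a list $y_1,\dots,y_n\in k$ whose Jacobian determinant is a unit. Let $\partial_1,\dots,\partial_n$ be its commuting dual vector fields. For any space $M$ on which they act, let $M_j$ be the joint kernel of $\partial_1,\dots,\partial_j$, with $M_0=M$.

A *foliation* is a module of vector fields of the form $k\partial_1+\dots+k\partial_e$ in some coordinate system, which we call *adapted* to it. Foliations correspond to germs of blocks, here to $(y_{e+1},\dots,y_n)$. The *join* of a list of foliations is the smallest $k$-module of vector fields that contains them and is closed under brackets.

**Lemma 3.4** *In both cases, $k$ is a Noetherian local ring and the following hold.*

*(a) Two foliations $K\subseteq Q$ have a common adapted coordinate system.*

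*(b) The operator $\partial_j$ maps $k_{j-1}$ onto itself and $\mathcal U_{j-1}$ onto itself. For each square matrix $\Lambda$ over $k_{j-1}$ there is an invertible matrix $Y$ over $k_{j-1}$ with $\partial_jY=-Y\Lambda$.*

*(c) The join of the foliations of finitely many blocks is a foliation, provided in case (A) that $x_0$ is regular for them. For two blocks it corresponds to their meet.*

*Proof.* Fields and rings of convergent power series are Noetherian and local.

(a) The differentials of the coordinates defining $Q$ lie in the span of those defining $K$. By the exchange lemma over the residue field of $k$, the former coordinates can replace equally many of the latter.

(b) Work on a small coordinate box, where the data do not depend on $y_1,\dots,y_{j-1}$. Take primitives in $y_j$, or solve the linear differential equation in $y_j$ with initial value the identity. Primitives exist on the whole box, also for distributions, so one box serves all $\theta$. In case (G), patch.

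(c) In case (G), choose a $k$-basis of the join consisting of iterated brackets. On some member it is pointwise independent and spans the Lie hull. In case (A), choose iterated brackets forming a basis of the Lie hull at $x_0$. Since the dimension is constant, every other bracket is an analytic combination of these. Now apply the Frobenius theorem, and patch in case (G). ∎

## 4. RELATIONS BETWEEN BLOCKS

This section applies to both kinds of germs. A *module* means a left module over the ring $D$ of differential operators with coefficients in $k$. An example is $\mathcal U$.

**Definition 4.1** *Let $K$ be a foliation and $M$ a module. Let $M^K$ be the set of elements killed by $K$. An element is finite along $K$ if it lies in a finitely generated $k$-submodule stable under $K$. Let $\Gamma_KM$ be the set of such elements.*

Finiteness along $K$ takes the place of the information propagation in [1]. It means that finitely many derivatives at one point determine a function along the fibre through that point. The property that all elements are finite along $K$ passes to finite direct sums and to quotients. Since $k$ is Noetherian, it also passes to submodules.

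**Lemma 4.2** *Multiplication $k\otimes_{k^K}M^K\to\Gamma_KM$ is bijective, and $\Gamma_KM$ is a submodule of $M$.*

*Proof.* Use adapted coordinates, so that $M^K=M_e$. We prove the following by induction on $j$.

$(*_j)$ Let $E$ be a finitely generated $k$-module with commuting additive operators $\partial_1,\dots,\partial_j$ that obey the Leibniz rule. Then $E$ is generated by finitely many elements of $E_j$.

The case $j=0$ is trivial. Assume $(*_j)$, and let $w_1,\dots,w_r$ be any elements killed by $\partial_1,\dots,\partial_j$. The relations $\{c\in k^r:\sum c_iw_i=0\}$ form a finitely generated $k$-module stable under these operators. Hence

$$\text{the relations among the }w_i\text{ are generated by relations with entries in }k_j. \tag{2}$$

Suppose $w$ is also killed by $\partial_1,\dots,\partial_j$ and lies in the $k$-span of the $w_i$. Apply (2) to $w_1,\dots,w_r,w$. As $k$ is local, some generating relation has a unit as its last entry. So $w$ lies in the $k_j$-span of the $w_i$.

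Now let $E$ also carry $\partial_{j+1}$, and let $\mathbf w$ be a column of generators in $E_j$. By the previous paragraph, $\partial_{j+1}\mathbf w=\Lambda\mathbf w$ with $\Lambda$ over $k_j$. For $Y$ as in Lemma 3.4(b), the entries of $Y\mathbf w$ generate $E$ and lie in $E_{j+1}$. This proves $(*_{j+1})$.

Clearly $kM^K\subseteq\Gamma_KM$. Surjectivity follows from $(*_e)$, and injectivity from (2) with $j=e$. Finally, every $\partial_i$ preserves $M^K$, so $kM^K$ is a submodule. ∎

In particular, if $K$ is the foliation of a block $a$, then $\Gamma_K\mathcal U$ consists exactly of the germs of members of $\mathcal G_a$.

We need the following published result.

**Theorem 4.3 (Gabber [13])** *Let $R=\bigcup_{j\ge0}R_j$ be a filtered $\mathbb Q$-algebra whose graded ring is commutative and Noetherian. For every left ideal $I$, the radical of $\operatorname{gr}I$ is closed under the Poisson bracket induced by the commutator of $R$.*

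The next argument adapts one that Fernando [15] used for modules over Lie algebras.

**Lemma 4.4** *If the join $Q$ of foliations $K_1,\dots,K_m$ is a foliation, then $\Gamma_QM=\bigcap_i\Gamma_{K_i}M$ for every module $M$.*

*Proof.* One inclusion is clear. Let $u$ be finite along each $K_i$. Let $R$ be the ring generated by $k$ and $Q$, filtered by order. In coordinates adapted to $Q$, its graded ring is a polynomial ring $k[\xi_1,\dots,\xi_h]$. Let $I\subseteq R$ be the annihilator of $u$, and let $J$ be the radical of $\operatorname{gr}I$.

Take $X\in K_i$. The elements $u,Xu,X^2u,\dots$ lie in a Noetherian $k$-module, so some operator $X^d+c_{d-1}X^{d-1}+\dots+c_0$ kills $u$. Hence the symbol of $X$ lies in $J$.

The Poisson bracket of the symbols of two vector fields is the symbol of their Lie bracket. By Theorem 4.3, the fields in $Q$ whose symbols lie in $J$ form a $k$-module closed under brackets. This module contains every $K_i$, so it is $Q$. Thus $\operatorname{gr}I$ contains a power of every $\xi_j$. It follows that $\operatorname{gr}(R/I)$, and hence $Ru$, is finitely generated over $k$. ∎

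Let $H^j(Q,M)$ be the cohomology of the de Rham complex $\operatorname{Hom}_k(\bigwedge^\bullet Q,M)$, whose differential is given by the usual coordinate-free formula. Then $H^0(Q,M)=M^Q$. Since $Q$ is free over $k$, short exact sequences of modules give long exact sequences in cohomology. Call $M$ *acyclic* if $H^j(Q,M)=0$ for all $j\ge1$.

**Lemma 4.5** *If $K\subseteq Q$ are foliations, then $\Gamma_K\mathcal U$ is acyclic, and $(\Gamma_K\mathcal U)^Q=\mathcal U^Q$.*

*Proof.* Put $M=\Gamma_K\mathcal U$. The second claim holds because $\mathcal U^Q\subseteq\mathcal U^K\subseteq M$.

Choose coordinates in which $\partial_1,\dots,\partial_e$ span $K$ and $\partial_1,\dots,\partial_h$ span $Q$. The de Rham complex becomes the Koszul complex of $\partial_1,\dots,\partial_h$ on $M$. If $\partial_1$ is surjective, this has the same cohomology as the Koszul complex of $\partial_2,\dots,\partial_h$ on $M_1$. By iteration, it suffices to show that $\partial_j$ maps $M_{j-1}$ onto itself for each $j\le h$.

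Let $j\le e$. The sequence of $k_e$-modules

$$0\to k_j\to k_{j-1}\xrightarrow{\ \partial_j\ }k_{j-1}\to0$$

is exact by Lemma 3.4(b). It splits in case (G) because $k_e$ is a field, and in case (A) by integration from $y_j(x_0)$. So it stays exact when tensored over $k_e$ with $\mathcal U^K$. Starting from Lemma 4.2, we obtain successively that $\partial_j$ is surjective on $M_{j-1}$ and that $M_j=k_j\otimes_{k_e}\mathcal U^K$.

For $j>e$ we have $M_{j-1}=\mathcal U_{j-1}$, and Lemma 3.4(b) applies directly. ∎

Now let $K_1,\dots,K_m$ be foliations such that the join $K_S$ of $\{K_i:i\in S\}$ is a foliation for each $S\subseteq\{1,\dots,m\}$. Put $G_S=\Gamma_{K_S}\mathcal U$, so that $G_\emptyset=\mathcal U$. Form the complex

$$0\to C_m\to\dots\to C_1\to C_0,\qquad C_q=\bigoplus_{|S|=q}G_S,$$

whose boundary map is the alternating sum of the inclusions $G_S\subseteq G_{S\setminus\{i\}}$.

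**Theorem 4.6** *The homology $H_q(C)$ vanishes for all $q\ge1$.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. Let $Q$ be the join of all the $K_i$. We show that the homology is generated by $Q$-invariant classes, and then that such classes vanish. The second step follows the pattern of the acyclicity lemma of Peskine and Szpiro [16].

*Step 1.* Fix $i$. The summands with $i\notin S$ form a subcomplex $C'$, and $H_q(C')=0$ for $q\ge1$ by induction. So $H_q(C)$ embeds in $H_q(C/C')$. Every term of $C/C'$ is a direct sum of modules $G_S$ with $i\in S$. Hence every element of $H_q(C)$ is finite along $K_i$.

This holds for all $i$. By Lemmas 4.4 and 4.2, for $q\ge1$ the module $H_q(C)$ is generated over $k$ by $H_q(C)^Q$.

*Step 2.* Suppose the theorem fails, and let $q\ge1$ be largest with $H_q(C)\ne0$. Write $Z_r$ and $B_r$ for the cycles and boundaries in $C_r$. For $r>q$ we have $Z_r=B_r$, and so an exact sequence

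$$0\to B_r\to C_r\to B_{r-1}\to0.$$

Each $C_r$ is acyclic by Lemma 4.5, and $B_m=0$. Descending through the long exact sequences shows that $B_q$ is acyclic. In particular $H^1(Q,B_q)=0$, so $Z_q^Q\to H_q(C)^Q$ is surjective.

By Step 1, some nonzero class is therefore represented by a $Q$-invariant cycle $z$. But $G_S^Q=\mathcal U^Q$ for every $S$. The invariant elements of $C$ thus form the augmented chain complex of a simplex with coefficients in $\mathcal U^Q$, which is exact. So $z$ is a boundary, a contradiction. ∎

## 5. COMBINING DECOMPOSITIONS

We now return to functions on open sets.

**Theorem 5.1** *There are integers $N(n,m)$, nondecreasing in $m$, with the following property. Let $a_1,\dots,a_m$ be blocks on $\Omega$, with repetitions allowed. Let $g_i\in\mathcal G_{a_i}$ have length one, and suppose that $g_1+\dots+g_m=0$. Then generically there are families*

$$g_{ij}=-g_{ji}\in\mathcal G_{a_i\wedge a_j}\quad\text{with}\quad g_i=\sum_{j\ne i}g_{ij}, \tag{3}$$

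*whose lengths add up to at most $N(n,m)$.*

*If $\mathcal E$ is the analytic class, (3) also holds near every regular point of the blocks, with no bound asserted on the length.*

*Proof.* For germs, (3) is the statement $H_1(C)=0$, read through Lemmas 3.4(c) and 4.2. Case (A) gives the last assertion.

Suppose that for some $n,m$ no bound works. Then for each $\nu$ there are data on a ball $W_\nu$, with index set $\Theta_\nu$, such that (3) has no solution of total length at most $\nu$ on any nonempty open subset of $W_\nu$. Pass to infinitely many $\nu$ for which the lists of ranks agree, and move the balls by affine maps to make them disjoint.

Combine these into one set of data on $\bigcup W_\nu$. The index set is the disjoint union of the $\Theta_\nu$, and potentials indexed by $\Theta_\nu$ are taken to be zero outside $W_\nu$.

Choose a maximal filter containing every tail $\bigcup_{\nu\ge t}W_\nu$. By case (G), equation (3) holds on some member $V$, with some finite total length $N$. The set $V$ meets $W_\nu$ for some $\nu\ge N$. Restricting to $V\cap W_\nu$ and to $\Theta_\nu$ gives a contradiction. Taking maxima makes the bounds nondecreasing in $m$. ∎

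Sum (3) over the indices $i$ in a set $I$. The terms with both indices in $I$ cancel, leaving

$$\sum_{i\in I}g_i=\sum_{i\in I,\ j\notin I}g_{ij}. \tag{4}$$

**Theorem 5.2 (Meet theorem)** *Suppose $f\in\mathcal G_A$ and $f\in\mathcal G_B$, with representations of total length at most $m$. Then generically $f\in\mathcal G_{A\wedge B}$, with length at most $N(n,m)$. If $\mathcal E$ is the analytic class, then $f\in\mathcal G_{A\wedge B}$ near every regular point of $A\cup B$.*

*For $f\in\mathcal F_A\cap\mathcal F_B$, the open sets and the weights can be chosen to depend only on $A$ and $B$.*

*Proof.* Subtract the two representations, and apply (4) with $I$ indexing the terms of the first. For the last claim, apply the result to the family that lists every potential on $\Omega$ belonging to $\mathcal F_A\cap\mathcal F_B$. ∎

The reverse inclusion $\mathcal G_{A\wedge B}\subseteq\mathcal G_A\cap\mathcal G_B$ is immediate.

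**Definition 5.3** *An antichain $A_0$ on an open set $V$ is optimal for $f$ if $f\in\mathcal G_{A_0}$ on $V$, and $A_0\le B$ on $V'$ whenever $V'\subseteq V$ is open and $B$ is a set of blocks on $V'$ with $f\in\mathcal G_B$ there.*

The *type* of a finite set of blocks is $(m_n,\dots,m_0)$, where $m_d$ counts its blocks of rank $d$. Types are well ordered lexicographically.

**Theorem 5.4 (Optimal description)** *Every family generically has an optimal antichain. Two optimal antichains determine the same set of spaces $L_a(x)$ at each point where both are defined.*

*Proof.* Let $W$ be open and nonempty. Consider the pairs $(V,A)$ with $V\subseteq W$ open and nonempty and $f\in\mathcal G_A$ on $V$. The identity block provides one. Choose a pair $(V,A_0)$ of least type. Shrink $V$ so that each inclusion between blocks of $A_0$ holds everywhere or nowhere. Then $A_0$ is an antichain, since a block below another could be dropped.

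Let $f\in\mathcal G_B$ on $V'\subseteq V$. Suppose that for some $x\in V'$ and $a\in A_0$ the space $L_a(x)$ lies in no $L_b(x)$. This remains true near $x$. By Theorem 5.2, there is a nonempty open set on which it is true and $f\in\mathcal G_{A_0\wedge B}$. On this set $f\in\mathcal G_{A'}$, where

$$A'=(A_0\setminus\{a\})\cup\{a\wedge b:b\in B\}.$$

Each $a\wedge b$ has smaller rank than $a$, so $A'$ has smaller type than $A_0$. This contradiction proves optimality.

Two optimal antichains lie below each other at every common point. Two antichains of subspaces with this property are equal. ∎

So the local optimal antichains fit together on a dense open set, and $f$ generically lies in $\mathcal G_B$ exactly when $A_0\le B$. This is the nonlinear counterpart of Lin's principal filter [1, Corollary 5.6]. We next show how to recognize $A_0$.

**Definition 5.5** *Let $|a|\ge1$. A family $g\in\mathcal G_a$ is reducible on an open set if it lies there in $\mathcal G_C$, for some finite set $C$ of blocks $c\le a$ with $|c|<|a|$.*

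For a block of rank one, reducibility on a connected set means that the $g_\theta$ lie in a finite-dimensional space of $\mathcal E$-functions.

**Lemma 5.6** *Let $A$ be an antichain, and let $f=\sum_{a\in A}g_a$ with $g_a\in\mathcal G_a$. Suppose also that $f\in\mathcal G_B$, and that the two representations have total length at most $m$. If $a\in A$ and $L_a(x)$ lies in no $L_b(x)$, $b\in B$, then $g_a$ is generically reducible near $x$, with length at most $N(n,m)$.*

*Proof.* Subtract the representations, and apply (4) with $I$ indexing the terms of $g_a$. For $j\notin I$, the block $a_j$ belongs to $B$ or to $A\setminus\{a\}$. Near $x$, the space $L_a$ is nowhere contained in $L_{a_j}$. Hence $|a\wedge a_j|<|a|$. ∎

**Corollary 5.7** *Let $A$ be an antichain of blocks of positive rank, and let $f=\sum_{a\in A}g_a$ with $g_a\in\mathcal G_a$. Then $A$ is optimal if and only if no $g_a$ is reducible on any nonempty open set.*

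*Proof.* Lemma 5.6 gives sufficiency. Conversely, if $g_a$ is reducible by means of $C$, then $f\in\mathcal G_B$ for $B=(A\setminus\{a\})\cup C$, and $A\not\le B$. ∎

For example, let $f_\theta=\alpha_\theta(x)+\beta_\theta(y)+\gamma_\theta(x+y)$, where each of the three families spans an infinite-dimensional space on every interval. Then $\{x,y,x+y\}$ is optimal. So the optimal description need not fit into any one frame.

## 6. FUNDAMENTAL SOURCES

Although $A_0$ was defined with weights, it can be characterized by ordinary factorizations. Call $B$ an *exact description* of $f$ if $f-h\in\mathcal F_B$ for some $h\in\mathcal E$ independent of $\theta$. For densities this reads

$$p_\theta(x)=e^{h(x)}\prod_{b\in B}\psi_{b,\theta}(b(x)).$$

Every model of interacting sources mixed by a diffeomorphism of class $\mathcal E$ has this form, with $e^h$ the Jacobian. Call a block $c$ *fundamental* if $\{c\}\le B$ for every exact description $B$ on every open subset of its domain.

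**Theorem 6.1** *Let $A_0$ be optimal for $f$ on $V$. Suppose that $f$ has an exact description on $V$ whose blocks all have rank less than $n$. Then a block $c$ on an open subset of $V$ is fundamental if and only if $\{c\}\le A_0$.*

*Proof.* An exact description $B$ gives $f\in\mathcal G_B$, and so $A_0\le B$. This proves sufficiency.

Suppose $\{c\}\not\le A_0$. Restrict to an open set on which $L_c(x)$ never lies in any $L_a(x)$, $a\in A_0$. Write $f=h+\sum_{b\in B}\beta_b$, where $\beta_b$ is a function of $b$ and $|b|<n$. Shrink so that each inclusion among the blocks holds everywhere or nowhere. Merge terms so that $B$ is an antichain. Let $B_1$ consist of the blocks of $B$ that lie below a block of $A_0$, and put

$$g=\sum_{b\notin B_1}\beta_b=f-h-\sum_{b\in B_1}\beta_b.$$

The second expression shows that $g\in\mathcal G_{A_0}$. By Lemma 5.6, applied to $f-h$, each $\beta_b$ with $b\notin B_1$ is reducible after shrinking. So $g$ also has a weighted decomposition over blocks of rank at most $n-2$. By Theorem 5.2, after further shrinking,

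$$g=\sum_rT_ru_r,$$

where $u_r$ is a function of a block $e_r$ that has rank at most $n-2$ and lies below a block of $A_0$.

Fix a point $x$ of the remaining open set, and choose $\xi_r\in L_c(x)\setminus L_{e_r}(x)$. The subspace $P_r=L_{e_r}(x)+\mathbb R\xi_r$ is proper. So there is a linear function $R_r$ such that neither $dR_r$ nor $dR_r+dT_r(x)$ lies in $P_r$. Near $x$, the maps $(e_r,R_r)$ and $(e_r,R_r+T_r)$ are blocks, and neither has $\xi_r$ in its space $L$ at $x$. Moreover,

$$T_ru_r=(R_r+T_r)u_r-R_ru_r$$

is an unweighted sum of functions of these two blocks. Together with $B_1$, these blocks form an exact description near $x$. None of its spaces $L$ at $x$ contains $L_c(x)$, so $c$ is not fundamental. ∎

At the other extreme, two descriptions may have nothing in common. Call two blocks *unrelated at $x$* if their Lie hull at $x$ is $\mathbb R^n$.

**Theorem 6.2** *Let $A$ and $B$ have $m$ blocks in total. Let $\mathcal S$ be the vector space of potentials on $\Omega$ that belong to $\mathcal F_A\cap\mathcal F_B$.*

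*(a) Suppose each $a\in A$ is unrelated to each $b\in B$ on a dense set. Then generically the restriction of $\mathcal S$ has dimension at most $N(n,m)$.*

*(b) Suppose that $\mathcal E$ is the analytic class and $\Omega$ is connected. Let $A$ and $B$ consist of groups of coordinates from two analytic frames, one frame for each. If each $a\in A$ is unrelated to each $b\in B$ at every point, then $\mathcal S$ consists of analytic functions and $\dim\mathcal S\le N(n,m)$.*

*Proof.* All the meets $a\wedge b$ have rank zero. On a connected set where the conclusion of Theorem 5.2 holds, $\mathcal S$ therefore lies in the linear span of the weights. This proves (a).

In (b) every point is regular. Indeed, a sublist taken from one frame has a coordinate subspace as its Lie hull, and any other sublist has Lie hull $\mathbb R^n$. Near every point, each element of $\mathcal S$ is thus a linear combination of analytic weights. Restriction to a nonempty open set is then injective, and (a) gives the bound. ∎

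The Jacobian cancels in log-density ratios. So in case (b), all positive densities that factorize in both frames, with locally integrable potentials, lie in one finite-dimensional exponential family. This is the nonlinear form of the Gaussian conclusion in [1, Section 6].

**Example 6.3** In $\mathbb R^3$, let $A$ consist of the three pairs of coordinates of $s$, and $B$ of the three pairs of coordinates of $t$, where

$$s=Mt+\tfrac12\Phi(t,t).$$

Here $\Phi$ is a symmetric bilinear map, and $M$ is invertible with no column parallel to a coordinate axis. For $\Phi=0$, each of the nine pairs of blocks shares a linear form, so $\mathcal S$ is infinite-dimensional.

For general $\Phi$, the fields $\partial/\partial s_i$ and $\partial/\partial t_j$ and their bracket take the values

$$e_i,\qquad Me_j,\qquad \Phi(M^{-1}e_i,e_j)$$

at the origin. Their determinant is a nonzero linear function of $\Phi$. For $\Phi$ outside nine hyperplanes, Theorem 6.2(b) therefore applies on a small ball, and $\mathcal S$ is finite-dimensional there. Yet the planes $L_a(x)$ and $L_b(x)$ still meet in a line at every point. The collapse comes entirely from the brackets.

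Finally, we compare two source models for the same observations. For a set $a$ of indices, write $s_a$ for the corresponding block of coordinates.

**Theorem 6.4** *Let $t=\phi(s)$ be a diffeomorphism of $\mathbb R^n$ of class $\mathcal E$ that carries positive densities $p_\theta$ to densities $q_\theta$. Suppose that*

$$\log p_\theta=\sum_{a\in A}\alpha_{a,\theta}(s_a),\qquad \log q_\theta=\sum_{b\in B}\beta_{b,\theta}(t_b),$$

*where $A$ and $B$ are antichains of nonempty subsets of $\{1,\dots,n\}$. Assume that no $\alpha_a$ is reducible with length at most $N_n=N(n,2^{n+1})$ on any nonempty open set.*

*Then the type of $B$ is at least that of $A$. If the types are equal, there is a permutation $\pi$ of the indices such that $B=\pi(A)$, and $t_{\pi(c)}$ is an invertible function of $s_c$ whenever $c$ is a nonempty intersection of members of $A$.*

*Proof.* We have $\log p_\theta=\log q_\theta\circ\phi+\log|\det d\phi|$. This gives two representations of total length at most $2^{n+1}$. By Lemma 5.6, at every point each space $L_{s_a}$ lies in some $L_{t_b}$.

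Suppose the type of $B$ is at most that of $A$, and fix a point. We show by descending induction on $d$ that the two lists contain the same spaces of dimension $d$. Assume this for larger dimensions. A space $L_{s_a}$ of dimension $d$ cannot lie in a larger $L_{t_b}$, since that space is some $L_{s_{a'}}$ and $A$ is an antichain. So it equals some $L_{t_b}$. By the inequality of types, $B$ has no further members of size $d$.

Thus the types are equal, and at each point there is a unique bijection $\tau:A\to B$ with $L_{s_a}=L_{t_{\tau(a)}}$ for all $a$. The set on which a given bijection works is closed. These finitely many disjoint closed sets cover $\mathbb R^n$, so one bijection works everywhere.

Intersecting the spaces gives

$$\Big|\bigcap_{a\in I}a\Big|=\Big|\bigcap_{a\in I}\tau(a)\Big|$$

for each nonempty $I\subseteq A$. By inclusion–exclusion, $\tau$ is induced by a permutation $\pi$. For an intersection $c$ we then have $L_{s_c}=L_{t_{\pi(c)}}$ everywhere. Both blocks have connected fibres, so each is a function of the other. ∎

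In Lin's model $p_1(y,z)p_2(x,z)p_3(x,y)$, every source is an intersection of two blocks. With irreducible potentials, any other model of this form for the same data therefore has the same three sources, up to order and scalar reparametrization. No conditional independence is needed.

Finitely many densities can satisfy the hypothesis of Theorem 6.4. Take smooth potentials and let $d=|a|$. If a family is reducible with length at most $N_n$, its $r$-jets at a point span at most $N_n\binom{r+d-1}{d-1}$ dimensions. The space of all $r$-jets in $d$ variables has dimension $\binom{r+d}{d}$, which grows faster in $r$. So it suffices that the potentials span the polynomials of one sufficiently high degree, modulo constants.

## 7. DISCUSSION

The lattice structure of decompositions survives arbitrary smooth changes of coordinates, with two modifications. Intersections of sets of variables are replaced by Lie hulls, and conditional exponential families are admitted. With these changes, an optimal source–interaction description exists locally on a dense open set. For families that factorize nontrivially, it determines exactly which features are fundamental.

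Some of the restrictions are inherent. Example 2.4 shows that weights are needed. An exceptional set is needed too, since a meet does not exist near a point where the dimension of the Lie hull jumps. For finitely many log-densities of class $\mathcal E$, the optimal antichain is the block of rank zero, in agreement with the non-uniqueness in [3]. Theorem 5.4 is therefore informative for infinite families, or for densities outside the class of the coordinates. For finite families inside that class, the information lies in the bound on the length and in the dependence of the weights on the blocks alone.

Our bound $N(n,m)$ comes from a compactness argument, and we have no estimate of its size. We also do not treat densities with zeros, or the estimation of $A_0$ from samples.
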